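\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\underline{#1}}:}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\begin{document}

\title{On the functions that geometric programs represent exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal value of a geometric program is a log-log convex function of its parameters. This paper determines when the converse holds exactly for a function that is a simple root of a polynomial equation and has a positive definite Hessian in logarithmic coordinates. Such a function is the value of a geometric program on every compact subset of its domain if and only if the real analytic continuation of its log-log graph never passes below a tangent plane. For a positive rational function, this means that it agrees there with its global log-log convex envelope. The same construction shows that every smooth compact semialgebraic body whose logarithm is convex with positive curvature is a projection of the feasible set of a geometric program. In particular, so is every ellipsoid after a translation. Dually, the support functions of these logarithmic images are minima of $p^\top W\log(p)$ plus a linear term, with $W$ an M-matrix. Lastly, a single irrational exponent is shown to destroy representability.
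\end{abstract}

\begin{IEEEkeywords}
Geometric programming, posynomials, log-log convexity, relative entropy, lifted representations
\end{IEEEkeywords}

\section{Introduction}
\noindent A geometric program (GP) minimizes a posynomial subject to upper bounds on other posynomials, and becomes convex after taking logarithms \cite{dpz,bkvh}. Its use in engineering design depends on recognizing which functions can be brought into this form with the help of auxiliary variables. A necessary condition on a function $f$ is that
\begin{equation}\label{eq:F}
F(u)=\log f(e^u)
\end{equation}
be convex, in which case $f$ is called log-log convex. This condition suffices for approximation \cite{cgp}. Exact models, however, come from a list of rules: generalized posynomials and special constructions such as the Perron eigenvalue \cite{bkvh}. Disciplined geometric programming \cite{adb} handles further functions by enlarging the class of programs.

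Mohan \cite{mohan} proved that $p^\top W\log(p)$ is convex for diagonally dominant positive definite M-matrices $W$, and left its uses open. He also pointed to convex quadratic constraints as a limitation of geometric programming. These two topics are related, because the dual objective of a GP is $p^\top W\log(p)$ plus a linear term, with a non-symmetric M-matrix $W$. The aim of this paper is to find out what these programs can express.

For other classes of convex programs there are general theorems of this kind. Helton and Nie \cite{hn} proved that compact convex semialgebraic sets with smooth, positively curved boundary have semidefinite representations, and Scheiderer \cite{sch} proved that second-order cones suffice. No corresponding theorem for geometric programs appears to be known.

The first part of this paper proves such a theorem (Theorem 1 and Corollary 2). One consequence is that minimizing a linear function over an intersection of ellipsoids is exactly a GP after an affine change of variables. The second part gives an obstruction: a GP that represents a function on a small open set constrains the whole real analytic continuation of that function (Theorem 5). The construction and the obstruction match, which gives the necessary and sufficient condition of Theorem 6. For example, $1-x+x^2$ is log-log convex on $[2-\sqrt3,\,2+\sqrt3]$, but it is the value of a GP on an interval if and only if that interval lies in $[1/2,\,2]$. The last result shows that the condition is no longer sufficient when irrational exponents occur.

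Several earlier ideas are used. Building a representation from a factorization of the tangent inequalities follows \cite{gpt}, and absorbing small errors in such a factorization follows \cite{sch}. Step 3 of the proof of Theorem 1 adapts the coin simulations of Mossel and Peres \cite{mp}, who obtained square roots from random walks. Step 4 is related to Cathelineau's presentation of differentials by entropy relations \cite{cat}. Continuation along analytic arcs is the idea behind Kurdyka's arc-symmetric sets \cite{kur}, and the last proof uses the method of Ax \cite{ax}.

Section II collects the known results that are needed. Section III gives the theorems with their proofs and examples, and Section IV lists what remains open.

\section{Preliminaries}
\noindent The set of positive reals is $\R_+$. Logarithms and exponentials of vectors are taken entrywise. A Nash function or manifold is one that is semialgebraic and $C^\infty$; it is then analytic \cite[Ch.~8]{bcr}. A map is proper if preimages of compact sets are compact. A convex body has positive curvature if the second fundamental form of its boundary is everywhere definite. The letter $C$ denotes positive constants.

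\head{GP-representability} A monomial is a function $cx^\alpha$ with $c>0$ and $\alpha$ a real vector, and a posynomial is a sum of monomials. A set $S\subseteq\R_+^n$ is \emph{GP-representable} if it is the coordinate projection of a set defined by finitely many constraints ``posynomial $\le1$'' and ``monomial $=1$''. Then $\log S$ is convex. A \emph{GP value function} is a function $x\mapsto\inf\{t:(x,t)\in S\}$ with $S$ GP-representable.

\head{Gibbs' inequality} If $w,w'$ are positive vectors with $\sum w_i=1$ and $\sum w'_i\le1$, then $\sum w_i\log(w_i/w'_i)\ge0$, with equality only for $w'=w$.

\head{GP duality \cite{dpz}} In logarithmic coordinates a nonempty feasible set has the form
\[
\Big\{\zeta\in\cA:\ \sum\nolimits_i e^{\ell_{ji}(\zeta)}\le1\ \text{ for all } j\Big\},
\]
with $\ell_{ji}$ affine and $\cA$ the affine hull of the set. A constraint that is tight on the whole set is tight on $\cA$, by analyticity, and can be dropped. The remaining ones have a common strictly feasible point. The duality theorem then says that an affine function $\lambda$ with infimum $0$ on the feasible set can be written on $\cA$ as
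\begin{equation}\label{eq:dual}
\lambda=\sum_{j,i}p_{ji}\Big(\log\frac{p_{ji}}{p_j}-\ell_{ji}\Big),\qquad p_j=\sum_ip_{ji},
\end{equation}
for some $p_{ji}\ge0$. Terms with $p_{ji}=0$ are omitted.

\head{Positivstellensatz \cite[\S4.4]{bcr}} Let $X=\{z\ge0:h(z)=0\}$, where $h$ is a vector of polynomials. Let $T$ consist of the sums of terms $ms^2$, with $m$ a product of coordinates and $s$ a polynomial. If a polynomial $a$ is positive on $X$, then $\tau_1a=1+\tau_2$ on $X$ for some $\tau_1,\tau_2\in T$. Consequently,
\begin{equation}\label{eq:psatz}
a=\frac{1+\tau_2+\tau_1a^2}{1+\tau_1+\tau_2}\quad\text{on }X.
\end{equation}

\head{Mostowski's theorem \cite[\S2.7]{bcr}} Given two disjoint closed semialgebraic sets, some function built from polynomials by ring operations and square roots of everywhere positive functions is positive on the first set and negative on the second.

\head{Artin--Mazur theorem \cite[\S8.4]{bcr}} A compact connected Nash submanifold of $\R^n$ is the diffeomorphic image, under a coordinate projection, of a connected component of a nonsingular real algebraic set.

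\head{Resolution of singularities \cite{hir}} Let $P$ be an irreducible real polynomial in $n$ variables. There is a nonsingular real algebraic set whose projection to the first $n$ coordinates is a proper map into $\{x\in(\R\setminus\{0\})^n:P(x)=0\}$, and is an analytic diffeomorphism over the part where $\nabla P\neq0$. (One takes the real points of a projective resolution; real projective space is affine \cite[\S3.4]{bcr}.)

\head{Analytic selection \cite{dm}} Suppose that a family of nonempty sets, indexed by small $s>0$, is first-order definable from polynomials, $\exp$, and analytic functions restricted to compact boxes. Then it has a selection whose entries are analytic and of constant sign (positive, zero or negative) on some interval $(0,\varepsilon)$.

\head{Ax--Rosenlicht lemma \cite{ax,ros}} Let $\mathcal K\supseteq\R$ be a field, let $a_k\in\mathcal K\setminus\{0\}$ and $b\in\mathcal K$, and let $c$ be a real vector. Suppose that $\sum_kc_k\,\delta a_k/a_k=\delta b$ for every $\R$-linear derivation $\delta$ of $\mathcal K$. Then $c$ is a real linear combination of integer vectors $\nu$ for which $\prod_ka_k^{\nu_k}$ is algebraic over $\R$. In the function fields used below, such an element is constant.

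\section{The Main Results}
\noindent The first theorem produces one GP that contains a given algebraic manifold and satisfies a whole compact family of its tangent inequalities.

\head{Theorem 1} Let $M$ be a connected component, of positive dimension, of a nonsingular real algebraic set. Suppose that the projection $\pi$ to the first $n$ coordinates is a proper map from $M$ to $\R_+^n$, and put $u=\log\pi$. Let $N\subseteq M$ be open, let $\xi:N\to\R^n$ be continuous, and put
\[
D(x,y)=\xi(y)^\top\big(u(x)-u(y)\big),\qquad x\in M,\ y\in N.
\]
Assume that, for each $y\in N$,
\begin{enumerate}
\item[(i)] $D(x,y)>0$ for $x\ne y$, and the Hessian of $D(\cdot,y)$ at $y$ is positive definite;
\item[(ii)] $D(\cdot,y)\ge c|u|$ outside a compact set, for some $c>0$.
\end{enumerate}
Then for every compact $N_0\subseteq N$ there is a set $S\supseteq\pi(M)$, GP-representable with integer exponents, such that
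\begin{equation}\label{eq:goal}
\xi(y)^\top\big(\log\zeta-u(y)\big)\ge0\quad\text{for all }\zeta\in S,\ y\in N_0 .
\end{equation}

\head{Proof} The plan is to write $D$ as a finite sum of relative entropies, with non-negative weights that depend only on $y$. Step 5 does this for one value of $y$. Steps 3 and 4 allow $y$ to move.

\step{Step 1: positive coordinates.} Call a tuple $z$ of positive Nash functions a \emph{presentation} if it contains the entries of $\pi$ and embeds $M$ onto a set $X=\{z\ge0:h(z)=0\}$, where the gradients of the polynomials $h_k$ span the normal space of $X$ at every point.

A presentation exists. Keep the entries of $\pi$, and replace each other coordinate $v$ by the pair $1+v^2$, $1+v+v^2$, whose difference is $v$. Take a Mostowski function that is positive on $M$ and negative on the other components. Append as coordinates the square roots occurring in it, and then the function itself. Each new coordinate satisfies a polynomial equation with nonzero derivative in that coordinate, and the condition $z\ge0$ selects $M$.

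Fix this presentation. Let $\cO$ be the smallest real algebra of functions on $M$ that contains $1$ and the $z_i$, and contains $a^{-1/2}$ whenever it contains an everywhere positive function $a$. Let $\cO_+$ be the set of its everywhere positive elements. If $a$ is a polynomial in the coordinates and is positive on $M$, then appending $z'=a^{-1/2}$, with the equation $az'^2=1$, gives another presentation. The result of finitely many such steps is called an \emph{extension}. Any finitely many elements of $\cO$ are polynomials in some extension, and any finitely many elements of $\cO_+$ are monomials in some extension.

For $a\in\cO_+$, the maximum of $a+1/a$ on the compact set $\{1/R\le\pi_i\le R\ \forall i\}$ is a semialgebraic function of $R$, so it grows at most polynomially. Hence
\begin{equation}\label{eq:growth}
|\log a|\le C(1+|u|)\quad\text{on }M.
\end{equation}

\step{Step 2: entropy kernels.} For $a\in\cO_+$ write $[a]$ for the kernel $\log(a(x)/a(y))$. For $a_1,\dots,a_m\in\cO_+$ with sum $s$, put
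\[
H(a_1,\dots,a_m)=s(y)[s]-\sum_ia_i(y)[a_i].
\]
With $w_i=a_i/s$, this equals
\begin{equation}\label{eq:KL}
s(y)\sum_iw_i(y)\log\frac{w_i(y)}{w_i(x)} .
\end{equation}
So $H$ is non-negative and vanishes for $x=y$. The definition gives a scaling rule and a chain rule:
\begin{align}
H(ba_1,\dots,ba_m)&=b(y)H(a_1,\dots,a_m),\label{eq:scale}\\
H\big((a_{ij})_{i,j}\big)&=H\big((s_i)_i\big)+\sum_iH\big((a_{ij})_j\big),\label{eq:chain}
\end{align}
where $b\in\cO_+$ and $s_i=\sum_ja_{ij}$.

Fix $o\in N$. Write $K\sqsubseteq K'$ if, for all $x\in M$ and all $y$ near $o$, the difference $K'-K$ is a finite sum of kernels $H$ multiplied by continuous non-negative functions of $y$. Using the original presentation, put
\[
U=\sum_iH(1,z_i).
\]
Call $K$ \emph{dominated} if $-CU\sqsubseteq K\sqsubseteq CU$ for some $C$. In that case, for any continuous $\beta(y)$, splitting $\beta$ into its positive and negative parts gives
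\begin{equation}\label{eq:absorb}
-C|\beta|U\sqsubseteq\beta K\sqsubseteq C|\beta|U .
\end{equation}
In particular, $\beta K$ is dominated.

\step{Step 3: every kernel $H$ is dominated.} Let $\cG$ be the set of $a\in\cO_+$ for which $H(1,a)$ is dominated. It contains the positive constants and the $z_i$, and by \eqref{eq:scale} it is closed under reciprocals. By \eqref{eq:chain}, merging or deleting entries decreases $H$ in the order $\sqsubseteq$. Also,
\[
H(1,a,b,ab)=(1+b(y))H(1,a)+(1+a(y))H(1,b).
\]
Deleting and merging entries on the left shows that $\cG$ is closed under products and sums. Applying the same argument to the terms of $\prod_i(1+a_i)$ shows that $H(a_1,\dots,a_m)$ is dominated whenever all $a_i\in\cG$. It remains to prove that $\cG=\cO_+$.

The key claim, which provides a form of subtraction, is that
\begin{equation}\label{eq:walk}
a,b,c\in\cG\ \Longrightarrow\ \Delta=\sqrt{(a-b)^2+2c(a+b)+c^2}\in\cG .
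\end{equation}
By homogeneity assume $a+b+c=1$, so that $\Delta^2=1-4ab$. Let $\rho=(1-\Delta)/(2a)$, the root in $(0,1)$ of $\rho=b+a\rho^2$, and let $\sigma=1-\rho$. Both lie in $\cO_+$. (Here $\rho$ is the probability that a walk which steps up, steps down or stops, with probabilities $a,b,c$, ever goes below its starting point.) Note that
\[
\sigma=c+a\sigma+a\rho\sigma,\quad\text{so}\quad 1-a-a\rho=c/\sigma .
\]
By \eqref{eq:scale} and \eqref{eq:chain},
\begin{multline*}
H(b,c,a\sigma,a\rho\sigma,a\rho^2)\\
=H(a,b,c)+(a+a\rho)(y)\,H(\rho,\sigma).
\end{multline*}
The five entries on the left can be merged into $(\rho,\sigma)$. Therefore
\[
(c/\sigma)(y)\,H(\rho,\sigma)\sqsubseteq H(a,b,c),
\]
and $H(\rho,\sigma)$ is dominated. Thus $\sigma/\rho\in\cG$, and then $\rho=1/(1+\sigma/\rho)$ and $\sigma$ lie in $\cG$. Finally, $\Delta=1-2a\rho=c/\sigma+a\sigma\in\cG$, which proves \eqref{eq:walk}.

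Let $q\in\cG$. Taking $a=b=q/4$ and $c=1$ in \eqref{eq:walk} gives $\sqrt{1+q}\in\cG$, and dividing by $\sqrt{1+1/q}$ gives $\sqrt q\in\cG$. Next, for any $a,b\in\cG$, the function
\[
c=\frac{q}{a+b+\sqrt{(a+b)^2+q}}
\]
lies in $\cG$ and satisfies $2c(a+b)+c^2=q$. So $q+(a-b)^2\in\cG$ by \eqref{eq:walk}.

Now take any presentation whose coordinates lie in $\cG$. Every polynomial $s$ in these coordinates is a difference of two elements of $\cG$. Hence $q+ms^2=m(q/m+s^2)\in\cG$ for every $q\in\cG$ and every product $m$ of coordinates. It follows that $1+T\subseteq\cG$. By \eqref{eq:psatz}, every polynomial $a$ that is positive on $M$ lies in $\cG$, and so does $a^{-1/2}$. Induction on extensions gives $\cG=\cO_+$.

\step{Step 4: errors can be absorbed.} Let $E=\sum_j\gamma_j(y)[a_j]$, with $a_j\in\cO_+$ and $\gamma_j$ continuous. Suppose that $E(\cdot,o)=0$, and that $E(\cdot,y)$ has a critical point at $y$ for all $y$ near $o$. The claim is that
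\begin{equation}\label{eq:error}
0\sqsubseteq\varepsilon U+E\quad\text{for every }\varepsilon>0 .
\end{equation}
After passing to an extension, the $a_j$ may be taken to be its coordinates $z_j$. Since $\sum_j\gamma_j(o)[z_j]=E(x,o)-E(y,o)=0$, it may also be assumed that $\gamma(o)=0$. The vector $(\gamma_j(y)/z_j(y))_j$ is normal to $X$ at $z(y)$. Choose equations $h_k$ whose gradients form a basis of the normal space near $z(o)$. Then
\[
E=\sum_k\beta_k(y)E_k,\qquad E_k=\sum_j(z_j\partial_jh_k)(y)\,[z_j],
\]
with $\beta_k$ continuous and $\beta_k(o)=0$. Write $h_k=\sum_i m_i-\sum_l m'_l$, with monomials having positive coefficients. The two sums agree on $M$, so
\begin{align*}
E_k&=\sum_im_i(y)[m_i]-\sum_lm'_l(y)[m'_l]\\
&=H\big((m'_l)_l\big)-H\big((m_i)_i\big).
\end{align*}
This is dominated by Step 3. Now \eqref{eq:error} follows from \eqref{eq:absorb} and $\beta_k(o)=0$.

\step{Step 5: a certificate at one point.} Put $U_o=U(\cdot,o)$ and $v=\log z-\log z(o)$. Each $H(1,z_i)(\cdot,o)$ is a convex function of $v_i$, with a nondegenerate minimum $0$ at $v_i=0$ and linear growth. So $U_o$ lies between two positive multiples of $\min(|v|^2,|v|)$. By (i), (ii) and \eqref{eq:growth}, there is $\varepsilon>0$ such that
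\[
g:=D(\cdot,o)-\varepsilon U_o\ \ge\ \varepsilon U_o\quad\text{on }M.
\]
The claim is that $g$ is a non-negative linear combination of functions $H(\cdot,o)$.

First, $g$ is reduced to logarithms of single functions. Write $g=\sum_jc_j\log a_j$ with $a_j\in\cO_+$, $a_j(o)=1$ and $c_j>0$, inverting some $a_j$ if needed. Put
\[
t_j^0=\frac{2(1-a_j)}{1+a_j},\qquad t_j=t_j^0-\frac{\sum_ic_it_i^0}{\sum_ic_i}.
\]
Then $|t_j|\le4$, $t_j(o)=0$ and $\sum_jc_jt_j=0$. Since $dg(o)=0$, also $dt_j(o)=-da_j(o)$. For an integer $k\ge8$ let $b_j=a_j(1+t_j/k)^k$. Then
\[
g=\sum_jc_j\log b_j+k\,H\big((c_j(1+t_j/k))_j\big)(\cdot,o).
\]
The last term is at most $\sum_jc_jt_j^2/k\le CU_o/k$, with $C$ independent of $k$. Fix $k$ so large that $\sum_jc_j\log b_j\ge\varepsilon U_o/2$. Since $b_j(o)=1$ and $db_j(o)=0$, \eqref{eq:growth} gives $|\log b_j|\le CU_o$. Hence $c$ is a convex combination of nearby rational vectors $c'$ with $\sum_jc'_j\log b_j\ge\varepsilon U_o/4$. Clearing denominators, it suffices to treat $\log b$, where $b\in\cO_+$, $b(o)=1$ and $\log b\ge\varepsilon'U_o$ for some $\varepsilon'>0$.

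Next, $q=b-1\ge\varepsilon'U_o$ is shown to be a sum of squares in $\cO$. In a suitable extension $z$, it is a polynomial. Subtract a linear combination of the $h_k$ so that its full gradient at $z(o)$ vanishes. Its Hessian is then positive definite on the tangent space, and becomes positive definite on the whole space after adding a large multiple of $\sum_kh_k^2$. Neither change affects $q$ on $M$. Thus $q=t^\top At$, where $t=z-z(o)$ and $A$ is a symmetric polynomial matrix that is positive definite near $o$. Away from $o$, the function $q$ is bounded below by a positive constant. So for $\mu=C(1+|t|^2)^d$, with $C$ and the integer $d$ large, the matrix $A+\mu qI$ is positive definite on all of $M$. Its Cholesky factor has entries in $\cO$, and
\[
(1+\mu|t|^2)\,q=t^\top(A+\mu qI)\,t .
\]
Therefore $q=\sum_is_i^2$ with $s_i\in\cO$ and $s_i(o)=0$.

Finally, put $r_i=s_i/\sqrt{1+s_1^2+\dots+s_i^2}$. Then $|r_i|<1$, and the product $\prod_i(1-r_i^2)$ telescopes to $1/b$. Hence
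\[
\log b=\sum_iH(1+r_i,1-r_i)(\cdot,o),
\]
which proves the claim.

\step{Step 6: the program.} By Step 5, there is a combination $K$ of kernels $H$, with non-negative constant coefficients, such that $E=D-\varepsilon U-K$ vanishes for $y=o$. Step 4 applies to $E$ and gives $0\sqsubseteq K+\varepsilon U+E=D$. Cover $N_0$ by finitely many of the resulting neighbourhoods and use \eqref{eq:KL}. This yields finitely many $w_{ji}\in\cO_+$, with $\sum_iw_{ji}=1$, such that for each $y\in N_0$ there are $\beta_j(y)\ge0$ with
\begin{equation}\label{eq:cert}
D(x,y)=\sum_j\beta_j(y)\sum_iw_{ji}(y)\log\frac{w_{ji}(y)}{w_{ji}(x)}
\end{equation}
for all $x\in M$. Let $\cA$ be the affine hull of the points $(u(x),\log w(x))$, $x\in M$. Define $S$ as the set of $\zeta$ for which there is a positive vector $\omega$ with
\[
(\log\zeta,\log\omega)\in\cA,\qquad\sum_i\omega_{ji}\le1\quad\text{for all }j.
\]
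This set is GP-representable and contains $\pi(M)$. For fixed $y$, \eqref{eq:cert} is an affine relation between $u(x)$ and $\log w(x)$, so it holds on all of $\cA$. Gibbs' inequality then gives \eqref{eq:goal}.

It remains to check the exponents. The fraction field of $\cO$ is algebraic over the field generated by $\dim M$ of the $z_i$ that form local coordinates. Its derivations are therefore spanned by the corresponding partial derivatives. The Ax--Rosenlicht lemma, with $b=0$, now shows that the equations of $\cA$ are spanned by equations with integer linear parts. \done

\noindent The first consequence is the counterpart of the Helton--Nie theorem for geometric programs.

\head{Corollary 2} Let $S\subset\R_+^n$ be compact and semialgebraic, and suppose that $\log S$ is a convex body with $C^\infty$ boundary of positive curvature. Then $S$ is GP-representable with integer exponents.

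\head{Proof} The case $n=1$ is trivial. Otherwise $\partial S$ is a compact connected Nash manifold, and the Artin--Mazur theorem supplies $M$. Take $N_0=N=M$, and let $\xi(y)$ be the inner unit normal of $\log S$ at $u(y)$. Positive curvature gives (i), and (ii) is vacuous. The set from Theorem 1 has a convex logarithm, which contains the boundary of $\log S$ and lies in all its supporting half-spaces. It therefore equals $S$. \done

\head{Corollary 3} Let $K\subset\R^n$ be a compact semialgebraic convex body with $C^\infty$ boundary of positive curvature. Then $K+R\mathbf1$ is GP-representable for all large $R$.

\head{Proof} Up to translation and scaling, $\log(K+R\mathbf1)$ is the image of $K$ under $x\mapsto R\log(\mathbf1+x/R)$. These maps tend to the identity in $C^2$ near $K$. For large $R$ the image is thus connected, compact and has positively curved boundary, so it is convex. Corollary 2 applies. \done

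\noindent This covers ellipsoids and all full-dimensional sublevel sets of strongly convex polynomials. To minimize a linear function over a finite intersection of such sets, choose the objective as the first coordinate and translate. The problem is then exactly a GP. For a Euclidean ball with centre $c$, no translation is needed if the radius is below $\min_ic_i/2$. Indeed, the Hessian of $\sum_i(e^{u_i}-c_i)^2$ is diagonal with entries $2x_i(2x_i-c_i)$, where $x=e^u$.

The dual statement concerns the function studied in \cite{mohan}, with $W$ allowed to be singular and non-symmetric.

\head{Corollary 4} For $S$ as in Corollary 2, there are an M-matrix $W$ with zero row sums, matrices $A,B$ and a vector $c$ such that, for all $\xi\in\R^n$,
\[
\max_{x\in S}\ \xi^\top\log x=\min_{p\ge0,\ Ap=B\xi}\ p^\top W\log(p)+c^\top p .
\]
The objective is extended by continuity where entries of $p$ vanish.

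\head{Proof} Take a GP representing $S$. Since $S$ has interior points, $\cA$ has affine coordinates that begin with $\log x$. By \eqref{eq:dual} and Gibbs' inequality, the left side is the minimum of
\[
\sum_{j,i}p_{ji}(\log p_{ji}-\log p_j)-\sum_{j,i}p_{ji}\ell_{ji}(0)
\]
subject to $p\ge0$, $p_j=\sum_ip_{ji}$ and $\sum p_{ji}\nabla\ell_{ji}=(\xi,0)$. Regard both the $p_{ji}$ and the $p_j$ as entries of $p$. The first sum is then $p^\top W\log(p)$, where row $(j,i)$ of $W$ has $1$ on the diagonal and $-1$ in column $j$, and all other entries are zero. Since $I-W$ is stochastic, $W$ is an M-matrix. \done

\noindent Theorem 1 assumes the tangent inequalities on all of $M$, even when $N_0$ is tiny. The next result shows that a global assumption is unavoidable. It allows real exponents and infima that are not attained.

\head{Theorem 5} Suppose that $f$ is positive, differentiable and equal to a GP value function on an open set, and let $F$ be given by \eqref{eq:F}. Let $\gamma:J\to\R^{n+1}$ be an analytic curve on an open interval $J\ni0$, and suppose that $\gamma(s)$ lies in the graph of $F$ for all $s$ near $0$. Then all of $\gamma(J)$ lies on or above the tangent plane of the graph at $\gamma(0)$.

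\head{Proof} Write $\gamma(s)=(u(s),\tau(s))$. For small $s$ put
\[
\lambda_s(u,\tau)=\tau-\tau(s)-\nabla F(u(s))^\top(u-u(s)).
\]
By convexity, $\lambda_s$ has infimum $0$ on the feasible set of the GP, so it has a representation \eqref{eq:dual}. By analytic selection, the coefficients $p_{ji}(s)$ can be chosen analytic and of constant sign on an interval $I=(0,\varepsilon)$. Discard the indices where they vanish, and put $v_{ji}(s)=\log(p_{ji}(s)/p_j(s))$. Let $Z\subseteq J\times\R^m$ be the set of $(r,v)$ such that $\sum_ie^{v_{ji}}=1$ for every remaining $j$, and
\begin{equation}\label{eq:Z}
\lambda_s(\gamma(r))=\sum_{j,i}p_{ji}(s)\big(v_{ji}(s)-v_{ji}\big)\quad\forall s\in I .
\end{equation}
These equations are affine in $(\gamma(r),v)$, so finitely many of them suffice. Their right sides are non-negative by Gibbs' inequality. It is therefore enough to prove that $Z$ projects onto $J$, and then to let $s\to0$.

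The projection $Z\to J$ is proper. Indeed, $v_{ji}\le0$, and \eqref{eq:Z} for a single $s$ bounds $v$ from below when $r$ stays in a compact set.

Over $I$, the set $Z$ is the arc $\Gamma=\{(r,v(r)):r\in I\}$. To see this, fix $r\in I$. Putting $s=r$ in \eqref{eq:Z} forces $v=v(r)$, by the equality case of Gibbs' inequality. Conversely, take a minimizing sequence for the GP at $u(r)$. Along it $\lambda_r\to0$, so \eqref{eq:dual} shows that the remaining $\ell_{ji}$ stay bounded and, again by the equality case, converge to $v_{ji}(r)$. Passing to the limit in \eqref{eq:dual} for each $\lambda_s$ gives $(r,v(r))\in Z$.

The arc is now continued, using standard facts on complex analytic sets \cite{chi}. Extend the equations of $Z$ holomorphically to a conjugation-invariant open set whose real points are $J\times\R^m$. Let $Y$ be the smallest complex analytic subset of this open set that contains $\Gamma$. It is conjugation-invariant, and its real points lie in $Z$. One of its countably many irreducible components meets $\Gamma$ in an uncountable set, and hence contains $\Gamma$. So $Y$ is irreducible. By minimality, the singular locus of $Y$ misses some point $(r_0,v(r_0))$ of $\Gamma$. Near this point the real points of $Y$ form a manifold of dimension $\dim_{\mathbb C}Y$, and they coincide with $\Gamma$. Thus $Y$ is a complex curve.

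Conjugation lifts to the normalization of $Y$, where its fixed points form a closed one-dimensional submanifold without boundary. Let $\Lambda$ be the component through the unique point above $(r_0,v(r_0))$. Normalization is proper, so the map $r:\Lambda\to J$ is proper. It takes the value $r_0$ exactly once, and $r-r_0$ changes sign there. Hence $\Lambda$ is a line rather than a circle, and by properness its two halves cover the two sides of $r_0$ in $J$. \done

\noindent Theorems 1 and 5 together give the characterization. Call a positive analytic function $f$ on a connected open set $\Omega\subseteq\R_+^n$ a \emph{simple algebraic function} if some polynomial $P$ satisfies $P(x,f(x))=0$ and $\partial_tP(x,f(x))\ne0$ on $\Omega$. Every positive semialgebraic function on an open set is of this form near almost every point. In particular, so is every finite positive value function of a GP with rational exponents.

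\head{Theorem 6} Let $f$ be a simple algebraic function on $\Omega$, with $\nabla^2F$ positive definite on $\log\Omega$. The following are equivalent.
\begin{enumerate}
\item[(a)] Near each point of $\Omega$, $f$ is a GP value function, with real exponents allowed.
\item[(b)] On each compact subset of $\Omega$, $f$ is a GP value function, with integer exponents and attained minima.
\item[(c)] Every analytic curve $\gamma:J\to\R^{n+1}$ that lies in the graph of $F$ for parameters near $0$ stays on or above the tangent plane at $\gamma(0)$.
\end{enumerate}

\head{Proof} Clearly (b) implies (a), and (a) implies (c) by Theorem 5. Assume (c). Replace $P$ by its irreducible factor that vanishes on the graph of $f$, and resolve the singularities of $P=0$. Let $N$ be the preimage of the graph, and $M$ the connected component containing $N$. The entries of $\pi$ do not vanish on $M$, so $\pi$ is a proper map from $M$ to $\R_+^{n+1}$. Each point of the graph has exactly one preimage.

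Any two points of $M$ lie on an analytic curve in $M$: approximate a path by a polynomial path with the same ends, and apply the nearest-point projection. By (c), every point $(u,\tau)$ of $\log\pi(M)$ thus lies on or above every tangent plane of $F$.

For $y\in N$ lying over $(u_0,F(u_0))$, take $\xi(y)=(-\nabla F(u_0),1)$, so that
\[
D=\tau-F(u_0)-\nabla F(u_0)^\top(u-u_0).
\]
For every small vector $\eta$ there is $u'=u_0+O(|\eta|)$ with $\nabla F(u')=\nabla F(u_0)+\eta$. The tangent inequality at $u'$ gives $D\ge\eta^\top(u-u_0)-C|\eta|^2$. Optimizing over $\eta$ gives
\[
D\ge c\min\big(|u-u_0|^2,|u-u_0|\big)
\]
for some $c>0$. Also $|\tau-F(u_0)|\le D+C|u-u_0|$. These two bounds give (i) and (ii). Apply Theorem 1 with $N_0$ lying over the given compact set. The resulting set $S$ contains the graph of $f$ and satisfies the tangent inequalities over that compact set. Hence $\min\{t:(x,t)\in S\}=f(x)$ there. \done

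\head{Corollary 7} Let $f$ be a quotient of two polynomials that are positive on $\R_+^n$. Let $\Omega\subseteq\R_+^n$ be a connected open set such that $\nabla^2F$ is positive definite on $\log\Omega$. Then $f$ is a GP value function on every compact subset of $\Omega$ if and only if $F$ agrees on $\log\Omega$ with its convex envelope over $\R^n$.

\head{Proof} Here $F$ is analytic on $\R^n$, so the curves in (c) never leave its global graph, and they reach every point of it. Thus (c) says that each tangent plane over $\log\Omega$ is a global minorant of $F$. This is equivalent to the stated condition. \done

\noindent The substitution $x_i\mapsto x_i^k$ extends the corollary to rational exponents. The coefficients may have either sign. In particular, if $\nabla^2F$ is positive definite everywhere, then $f$ has an exact GP model on every compact set.

As an example, let $f(x)=1-x+x^2$. Then $F''\ge0$ exactly when $x+1/x\le4$, that is, on $[2-\sqrt3,\,2+\sqrt3]$. The slope $F'=(2x^2-x)/f$ is negative for $x<1/2$ and exceeds $2$ for $x>2$. Since $F$ has asymptotic slopes $0$ and $2$, the tangents at such points cross the graph. By Theorem 5, no GP represents $f$ on an interval that reaches outside $[1/2,2]$. On that interval a program can be written down. Put
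\[
\phi(x)=\min\Big\{\frac{(a+3/a)^2}{16}:\ 2c+1\le a,\ \ \frac xc+\frac{3c}a\le2\Big\}.
\]
The objective equals $\frac34+\frac1{16}(a-3/a)^2$. The choice $a-3/a=4x-2$, $c=(a-1)/2$ is feasible, so $\phi\le f$ everywhere. Now let $1/2\le x\le1$. If $a\ge3$, the objective is at least $1\ge f(x)$. If $a\le3$, then $c\le(a-1)/2\le a/3$, and so
\[
x\le2c-3c^2/a\le\tfrac12+\tfrac14(a-3/a).
\]
Again the objective is at least $f(x)$. Hence $\phi=f$ on $[1/2,1]$, and the GP value function $\max\{\phi(x),x^2\phi(1/x)\}$ equals $f$ on $[1/2,2]$.

Geometric programs may have real exponents, so one might expect Corollary 7 to hold for these too. The last result shows that it does not.

\head{Theorem 8} For $1\le\theta\le2$, the function
\[
f(x)=1+x+x^2+x^3-x^\theta/6
\]
is positive on $\R_+$ and has $F''>0$ everywhere. If $\theta$ is rational, $f$ is a GP value function on every compact interval. If $\theta$ is irrational, it is not a GP value function on any open interval.

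\head{Proof} Positivity follows from $x^\theta\le x+x^2$. A direct computation gives
\[
f^2F''=x+4x^2+10x^3+4x^4+x^5-\frac16\sum_{i=0}^3(\theta-i)^2x^{\theta+i}.
\]
This is positive, because $x^{\theta+i}\le x+x^5$ and $\sum_i(\theta-i)^2\le6$. Corollary 7 settles the rational case.

Let $\theta$ be irrational, and suppose that a GP exists. Apply the proof of Theorem 5 to the graph of $F$. It gives an interval $I$ and analytic functions $v_{ji}$ and $p_j>0$, with $\sum_ie^{v_{ji}}=1$, such that for $r,s\in I$,
\begin{multline}\label{eq:irr}
F(r)-F(s)-F'(s)(r-s)\\
=\sum_{j,i}p_j(s)e^{v_{ji}(s)}\big(v_{ji}(s)-v_{ji}(r)\big).
\end{multline}
Let $\mathcal K$ be the fraction field of the real analytic functions of $r\in I$, and let $\partial=d/dr$. For an $\R$-linear derivation $\delta$ of $\mathcal K$ and an analytic function $b$, put
\[
\omega_\delta(b)=e^{-b}\delta(e^b)-\delta b .
\]
This is $\mathbb Q$-linear in $b$ and vanishes on constants. Expanding the commutator shows that $\partial\,\omega_\delta(b)=\omega_{[\partial,\delta]}(b)$.

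Extend $b_1=r$, $b_2=\theta r$ to a basis $b_1,\dots,b_m$, over $\mathbb Q$ and modulo constants, of the span of $r$, $\theta r$, $F$ and the $v_{ji}$. As $\delta$ varies, the vectors $(\omega_\delta(b_k))_k$ form a subspace of $\mathcal K^m$ that is closed under $\partial$. Its reduced echelon basis is therefore constant. If the subspace were proper, a nonzero real vector would annihilate it. The Ax--Rosenlicht lemma would then make a nontrivial integer combination of the $b_k$ constant, which is impossible. So some $\delta$ has $\omega_\delta(b_2)=1$ and $\omega_\delta(b_k)=0$ for $k\ne2$. Since $\omega_\partial=0$, subtracting a multiple of $\partial$ also arranges $\delta r=0$. Then $\delta e^r=0$ and $\delta e^{\theta r}=e^{\theta r}$.

For $b=F$ or $b=v_{ji}$, the function $\dot b=e^{-b}\delta(e^b)$ differs from $\delta b$ by a constant. Hence
\begin{equation}\label{eq:second}
\delta^2(e^b)=e^b\big(\dot b^2+\delta^2b\big).
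\end{equation}
Apply $\delta^2$ to \eqref{eq:irr} with $s$ fixed, and evaluate at $r=s$, choosing $s$ away from all poles. By \eqref{eq:second} and $\sum_ie^{v_{ji}}=1$,
\[
\delta^2F=-\sum_{j,i}p_je^{v_{ji}}\delta^2v_{ji}=\sum_{j,i}p_je^{v_{ji}}\dot v_{ji}^{\,2}\ge0
\]
at $s$. On the other hand, $\delta(e^F)=\delta^2(e^F)=-e^{\theta r}/6$. So \eqref{eq:second} gives $\delta^2F=-e^{\theta r-F}/6-\dot F^2<0$, a contradiction. \done

\section{Conclusion}
\noindent For simple algebraic functions with positive definite logarithmic Hessian, exact representability by geometric programs is decided by the tangent inequalities on the real continuation of the graph. Three questions remain open. The construction gives no bound on the number of auxiliary variables, and it would be useful to know this number even for ellipsoids. Theorem 6 does not cover degenerate Hessians, and it gives one program for each compact set rather than one for the whole domain. Finally, Theorem 8 shows that a criterion for functions with irrational exponents must take account of the rational dependencies among those exponents.

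\end{document}
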